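# Stability of mild solutions in vector optimization. A square Dini threshold for randomized selection with three or more objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde and Löhne call a set of efficient solutions a mild solution if the infimum of the problem, taken in the lattice of self-infimal sets, is attained on it. We determine how stable such a set can be. We consider compact feasible sets and level closed objectives with values in the unit ball of $\mathbb R^q$, ordered by a closed convex pointed cone with nonempty interior. Errors are measured in the objective space. No convexity is assumed, so a continuous choice is impossible and the points are chosen at random.

For $q\ge3$ and a modulus of continuity $\omega$, there is a countable mild solution each of whose values moves by $O(\omega(\delta))$ in probability, when the infimum moves by $\delta$, if and only if $\int_0^1\delta\,\omega(\delta)^{-2}\,d\delta<\infty$. The constant may depend on the point of the solution, but not on the problem. The same condition characterizes the rates at which a randomized method can converge to a single minimal value from increasingly accurate data. Thus $\delta\log^\beta(1/\delta)$ is attainable exactly for $\beta>1/2$.

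Deterministic methods attain this rate exactly for $\beta>1$. For $q=2$, randomization attains $\delta\log\log(1/\delta)$. Whether this last rate is optimal remains open.

## 1 Introduction

In scalar optimization, an error $\delta$ in the objective changes the optimal value by at most $\delta$. Seen from the objective space, solutions are therefore as stable as the data. This is no longer true with several objectives. An arbitrarily small perturbation can create or destroy minimal values far away from all others.

Heyde and Löhne [9] restored much of the analogy with the scalar theory by working in the complete lattice of self-infimal sets [14]. Their solutions are sets of efficient points on which the infimum is attained, and they exist under assumptions of Weierstrass type. A solution has to produce every minimal value, whereas a *mild* solution does not. The infimum depends on the data in a Lipschitz manner. The freedom left by mild solutions raises the question whether the infimum can also be *attained* in a stable manner.

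The stability of minimal points is a classical subject. Qualitative results go back to [16, 19]; see [1] for the connection with Ekeland's principle. Hölder and Lipschitz estimates for the set of minimal points are known under growth conditions on the particular problem, such as a sufficiently fast rate of containment [2, 3]. Some condition is unavoidable there, because the whole minimal set is discontinuous. To our knowledge, the optimal modulus for a choice of minimal points, uniformly over all bounded nonconvex problems, has not been determined.

We determine it for $q\ge3$ objectives, compact feasible sets and uniformly bounded level closed objectives. The choice must be randomized, as in the theory of Lipschitz continuous algorithms [13], and we measure its error in probability and in the objective space. A modulus $\omega$ is attainable if and only if it satisfies the *square Dini condition*

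$$\int_0^1\Big(\frac{\delta}{\omega(\delta)}\Big)^2\,\frac{d\delta}{\delta}<\infty. \tag{1}$$

If (1) holds, every point of a suitable countable mild solution has this modulus, each with its own constant. If (1) fails, not even one minimal value can be approached at the rate $\omega$. This remains so for smooth problems and for methods that remember all earlier approximations of the data. The threshold is the same for all $q\ge 3$ and all closed convex pointed cones with nonempty interior.

For deterministic methods, the square in (1) has to be replaced by the first power. For two objectives, randomization gives the modulus $\delta\log\log(1/\delta)$, which violates (1). So there is a real difference between two and three objectives.

The positive result rests on a randomized variational principle in the spirit of [7, 4]. It uses regularized dynamic programming over many scales (compare [15, 5]) and the correlated sampling of [11, 10]. Its main feature is that the slope at the current point is a martingale, so only the squares of its increments add up. The negative result adds corrugations, as in Nash's construction [17], and transports them as in [6]. They act tangentially to a level curve in the space of gradients, which is the strategy of the balancing games in [18, 12]. The exponent $1/2$ has a classical counterpart in the differentiability of smooth functions in the sense of Zygmund [20].

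Sections 2 and 4 introduce the stability concepts, and Section 3 reduces the problem to scalar functions. The variational principle is proved in Section 5 and the lower bound in Section 6. They are combined in Section 7. Section 8 treats two objectives and deterministic methods.

## 2 Stability concept. Part I

We first describe the class of problems and show why randomization is needed.

Throughout, $q\ge2$ and $C\subseteq\mathbb R^q$ is a closed convex pointed cone with nonempty interior. The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^q$ is $\mathbb B$, and $\|\cdot\|$ is the supremum norm. We consider the problem

$$\text{minimize } f:A\to\mathbb B \text{ with respect to } \le_C. \tag{2}$$

Here $A$ is a nonempty compact space and $f$ is *level closed*, that is, all sets $\{x\mid f(x)\le_C y\}$ are closed. The *upper image* is $P:=f[A]+C$. The set of minimal elements of a set $K$ is denoted by $\operatorname{Min}K$.

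By [9, Theorem 3.1], the infimum of a set and its upper closure determine each other. The definition in [9, Section 7] therefore takes the following form.

**Definition 2.1.** A nonempty set $\hat X\subseteq A$ is a *mild solution* of (2) if $f[\hat X]\subseteq\operatorname{Min}f[A]$ and $\operatorname{cl}(f[\hat X]+C)=\operatorname{cl}(f[A]+C)$.

**Theorem 2.2** ([9], Theorems 6.2 and 7.8 and the remark before the latter). *Problem* (2) *has a mild solution, and its upper image is closed. For every mild solution $\hat X$, the set $f[\hat X]$ is dense in $\operatorname{Min}f[A]$.*

Consequently, the upper images of the problems (2) form the class

$$\mathcal P:=\{K+C\mid K\subseteq\mathbb B \text{ nonempty and compact}\},$$

and $\operatorname{Min}P=\operatorname{Min}f[A]\subseteq\mathbb B$. We identify the infimum of (2) with $P$.

Fix a unit vector $e$ that is interior both to $C$ and to its dual cone $C^+$. Such a vector exists. Otherwise, separation would give a nonzero $z\in C^+$ that is nonpositive on $C^+$, and so $z\cdot z\le0$. We put

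$$D(P,P'):=\min\{\delta\ge0\mid P+\delta e\subseteq P',\ P'+\delta e\subseteq P\}.$$

This metric on $\mathcal P$ is equivalent to the Hausdorff distance. In particular, a uniform error $\delta$ in $f$ moves $P$ by $O(\delta)$.

**Example 2.3.** Let $C=\mathbb R^2_+$, $0<r\le1$ and

$$P_t:=\{0,\ r(\cos t,-\sin t)\}+C,\qquad 0\le t\le\pi/2.$$

For $t=0$ only the first generating point is minimal, and for $t=\pi/2$ only the second. Hence no choice of a minimal point is continuous in $t$.

Now let the point be chosen at random, and divide the interval into $N$ equal parts. Across one of them, the probability of choosing $0$ changes by at least $1/N$. A perturbation of size $\delta=O(r/N)$ thus moves the chosen point by $r$ with probability at least $1/N$.

The best one can hope for is therefore a tail estimate of order $\delta/r$. We allow a larger numerator.

**Definition 2.4.** A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that

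$$\lambda(\delta):=\delta/\omega(\delta)$$

is nondecreasing on $(0,\infty)$.

For every $N>1$, condition (1) is equivalent to $\sum_k\lambda(N^{-k})^2<\infty$. Formulas such as $\delta\log^\beta(1/\delta)$ are meant for small $\delta$, and are continued by keeping $\lambda$ constant.

**Definition 2.5.** An *$\omega$-stable selection* is a family $(Y_P)_{P\in\mathcal P}$ of random vectors on one probability space such that each $Y_P$ lies in $\operatorname{Min}P$ almost surely and, for some constant $L$,

$$\Pr\big(|Y_P-Y_{P'}|>r\big)\le L\,\frac{\omega(D(P,P'))}{r}\qquad\text{for all } P,P'\in\mathcal P,\ r>0. \tag{3}$$

## 3 The infimum as a Lipschitz function

Let $d:=q-1$. After a rotation we have $\mathbb R^q=\mathbb R^d\times\mathbb R$ and $e=(0,1)$. Then $C=\{(u,t)\mid t\ge\gamma(u)\}$, where $\gamma$ is sublinear and

$$\gamma_0|u|\le\gamma(u)\le\gamma_1|u|$$

with constants $0<\gamma_0\le\gamma_1$. The set $P=K+C$ is the epigraph of

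$$g_P(u):=\min_{(v,s)\in K}\big(s+\gamma(u-v)\big).$$

This is a form of the scalarization of [8]. Directly from the definition,

$$g_P(u)\le g_P(v)+\gamma(u-v),\qquad -1\le g_P(u)\le1+\gamma_1(|u|+1), \tag{4}$$

and $D(P,P')=\|g_P-g_{P'}\|\le2+2\gamma_1$.

We call $u$ an *$\eta$-stationary point* of $G:\mathbb R^d\to\mathbb R$ if there are arbitrarily small $r>0$ such that

$$G(u+h)\ge G(u)-\eta r\qquad\text{whenever } |h|=r.$$

For $0<\varepsilon\le1$ and $|z|\le1$, put

$$G_{P,z,\varepsilon}(u):=g_P(u)+(1-\varepsilon)\gamma(z-u).$$

**Proposition 3.1.** *If $u$ is an $(\varepsilon\gamma_0/2)$-stationary point of $G=G_{P,z,\varepsilon}$, then $(u,g_P(u))\in\operatorname{Min}P$.*

*Proof.* Otherwise there is $v\ne u$ with $g_P(v)\le g_P(u)-\gamma(u-v)$. Let $h=s(v-u)$ with $0<s\le1$. By (4),

$$g_P(u+h)\le g_P(v)+(1-s)\gamma(u-v)\le g_P(u)-\gamma(-h).$$

Since $\gamma(z-u-h)\le\gamma(z-u)+\gamma(-h)$, we get $G(u+h)\le G(u)-\varepsilon\gamma_0|h|$ for all these $h$. This contradicts stationarity. □

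**Proposition 3.2.** *Let $z$ run through a finite $\varepsilon$-net in the unit ball of $\mathbb R^d$. For each $z$, let $u_z$ be an $(\varepsilon\gamma_0/2)$-stationary point of $G_{P,z,\varepsilon}$ with $G_{P,z,\varepsilon}(u_z)\le g_P(z)+\varepsilon$. Then the set $F$ of all points $(u_z,g_P(u_z))$ satisfies*

$$F\subseteq\operatorname{Min}P,\qquad D(P,F+C)\le(1+4\gamma_1)\varepsilon.$$

*Proof.* The inclusion is Proposition 3.1, and it implies $|u_z|\le1$. Given $(v,s)\in K$, choose $z$ with $|z-v|\le\varepsilon$. Then

$$\begin{aligned}g_P(u_z)+\gamma(v-u_z)&\le G_{P,z,\varepsilon}(u_z)+\varepsilon\gamma(z-u_z)+\gamma_1\varepsilon\\&\le g_P(z)+(1+3\gamma_1)\varepsilon\le s+(1+4\gamma_1)\varepsilon.\end{aligned}$$

Hence $P+(1+4\gamma_1)\varepsilon e\subseteq F+C\subseteq P$. □

## 4 Stability concept. Part II

We now place Definition 2.5 between a stronger and a weaker requirement. The stronger one adds the attainment of the infimum.

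**Definition 4.1.** An *$\omega$-stable mild solution* is a sequence $Y^1,Y^2,\dots$ of $\omega$-stable selections on one probability space such that, for every $P\in\mathcal P$,

$$\operatorname{cl}\big(\{Y_P^1,Y_P^2,\dots\}+C\big)=P\quad\text{almost surely}.$$

The constant in (3) may depend on the index of the selection.

If $P$ is the upper image of (2), then almost surely there are points $x^j\in A$ with $f(x^j)=Y^j_P$, and any such points form a mild solution.

The weaker requirement concerns a single point, which is computed from successive approximations of the data.

**Definition 4.2.** A *data sequence* for $P\in\mathcal P$ is a sequence $(P_n)_{n\ge0}$ in $\mathcal P$ with $D(P_n,P)\le2^{-n}$. A *method* assigns to every finite sequence $(P_0,\dots,P_n)$ a random vector $Z_n$ in $\mathbb R^q$, on a fixed probability space.

The method has *rate $\omega$* if there is a constant $L$ with the following property. For every $P$ and every data sequence for $P$, there is a random vector $Z$, almost surely in $\operatorname{Min}P$, such that

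$$\Pr\big(|Z_n-Z|\le L\,\omega(2^{-n})\big)\ge\tfrac23\qquad\text{for all } n. \tag{5}$$

The method is *deterministic* if the vectors $Z_n$ and $Z$ are not random.

A method has unlimited memory and computing power, and $Z$ may depend on the whole data sequence.

**Proposition 4.3.** *An $\omega$-stable selection yields a method with rate $\omega$.*

*Proof.* Take $Z_n=Y_{P_n}$ and $Z=Y_P$, and apply (3) with $r=3L\omega(2^{-n})$. □

**Remark 4.4.** It is essential that (5) refers to one point $Z$ for all $n$. It is easy to come within $O(\delta)$ of the *set* $\operatorname{Min}P$. Indeed, let $D(P,P')\le\delta$ and let $u$ minimize $g_{P'}$. Then every $(v,s)\in P$ below $(u,g_P(u))$ satisfies $\gamma(u-v)\le g_P(u)-s\le2\delta$. However, the points obtained in this way need not converge as $\delta\to0$.

## 5 A randomized variational principle

In this section we select stationary points of scalar functions in a stable way.

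Fix a modulus $\omega$, a point $z\in\mathbb R^d$ and numbers $b,\varepsilon,\eta>0$. Let $\mathcal G$ be the class of continuous functions $G:\mathbb R^d\to\mathbb R$ with $G(z)\le\inf G+b$. Put

$$t_k:=2^{-k}\,\frac{16b}{\eta^2},\qquad \kappa_k:=c_1\lambda(2^{-k}),$$

where $c_1>0$ is so small that

$$\kappa_0\le\eta/1000,\qquad 12\kappa_0^2t_0\le\min\{\varepsilon,1\}. \tag{6}$$

Definition 2.4 gives $\kappa_k/2\le\kappa_{k+1}\le\kappa_k$. For integers $k,m\ge0$, let

$$\sigma_{k,m}:=2^{-m}\kappa_k,\qquad \tau_{k,m}:=\sigma_{k,m}^2t_k,\qquad \alpha_{k,m}:=\tau_{k,m}\operatorname{vol}\{v\mid |v|\le\sigma_{k,m}t_k\}.$$

Note that $\tau_{k+1,m}\le\tau_{k,m}/2$. The index $k$ will count the steps of a random path. The index $m$ reduces its randomness when the slope comes close to $\eta$.

The Moreau envelopes $Q_k(u):=\min_v\big(G(v)+|v-u|^2/(4t_k)\big)$ satisfy

$$Q_k(u)=\min_v\Big(Q_{k+1}(v)+\frac{|v-u|^2}{2t_k}\Big). \tag{7}$$

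We replace this minimum by a regularized one. For $\alpha>0$ and a continuous coercive function $F$, let

$$S_\alpha(F):=\min_\rho\int\Big(F\rho+\frac\alpha2\rho^2\Big),$$

where $\rho$ runs through the bounded probability densities with compact support.

**Lemma 5.1.** *The minimum is attained at $\rho_F:=(c_F-F)_+/\alpha$, where $c_F$ is determined by $\int\rho_F=1$, and $\min F\le S_\alpha(F)\le c_F$. If $|F-F'|\le\delta$ wherever $\rho_F+\rho_{F'}>0$, then*

$$\|\rho_F-\rho_{F'}\|\le\frac{2\delta}\alpha,\qquad \int|\rho_F-\rho_{F'}|\le\frac{4\delta}{\alpha}\operatorname{vol}\{\rho_F>0\}.$$

*Proof.* The function $\rho_F$ minimizes $(F-c_F)\rho+\alpha\rho^2/2$ pointwise over $\rho\ge0$, and the minimal value is nonpositive. This gives the first assertions.

From $\int(c_F+\delta-F')_+\ge\alpha$ we get $c_{F'}\le c_F+\delta$, and symmetrically. The uniform bound follows. Finally, $\int|\rho_F-\rho_{F'}|=2\int(\rho_F-\rho_{F'})_+$. □

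**Proposition 5.2.** *To every $G\in\mathcal G$ one can assign $C^1$ functions $V_{k,m}$, bounded below, with*

$$V_{k,m}(u)=S_{\alpha_{k,m}}\Big(V_{k+1,m}+\frac{|\cdot-u|^2}{2t_k}\Big),$$

*such that the minimizing densities $\rho_{k,m}(u,\cdot)$ have the following properties.*

*(i) They are jointly continuous and bounded by $3\tau_{k,m}/\alpha_{k,m}$. If $\rho_{k,m}(u,v)>0$, then*

$$Q_{k+1}(v)+\frac{|v-u|^2}{2t_k}\le Q_k(u)+6\tau_{k,m}. \tag{8}$$

*(ii) We have*

$$\nabla V_{k,m}(u)=\int\frac{u-v}{t_k}\,\rho_{k,m}(u,v)\,dv=\int\nabla V_{k+1,m}(v)\,\rho_{k,m}(u,v)\,dv. \tag{9}$$

*(iii) The functions assigned to $G$ and $G'$ satisfy $\|V_{k,m}-V'_{k,m}\|\le\|G-G'\|$.*

*Proof.* We omit the index $m$. For a continuous function $W$ that is bounded below, put

$$F_u:=W+\frac{|\cdot-u|^2}{2t_k},\qquad T_kW(u):=S_{\alpha_k}(F_u).$$

The operator $T_k$ is monotone and commutes with the addition of constants. Hence it is nonexpansive in the supremum norm. Moreover, $T_kW-|\cdot|^2/(2t_k)$ is concave, being an infimum of affine functions.

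Suppose that $W-|\cdot|^2/(2t_{k+1})$ is concave, and let $v^*$ minimize $F_u$. Then

$$F_u(v)\le\min F_u+\frac{3}{2t_k}|v-v^*|^2.$$

On the ball of radius $\sigma_kt_k$ about $v^*$, the right side is at most $\min F_u+\frac32\tau_k$. The definition of $\alpha_k$ now gives

$$c_{F_u}\le\min F_u+3\tau_k. \tag{10}$$

Taking $W=Q_{k+1}$ and using (7), we obtain $Q_k\le T_kQ_{k+1}\le Q_k+3\tau_k$. Therefore $T_k\cdots T_{n-1}Q_n$ increases with $n$, by at most $3\tau_n$ in passing from $n$ to $n+1$. Its uniform limit $V_k$ satisfies (iii) and

$$V_k=T_kV_{k+1},\qquad Q_k\le V_k\le Q_k+6\tau_k.$$

Now take $W=V_{k+1}$. Inequality (10) bounds the densities. It also shows that their supports stay in a bounded set when $u$ does, so Lemma 5.1 gives continuity. If $\rho_k(u,v)>0$, the left side of (8) is at most

$$F_u(v)\le\min F_u+3\tau_k\le Q_k(u)+6\tau_{k+1}+3\tau_k.$$

This proves (i).

Use the fixed density $\rho_k(u,\cdot)$ as a competitor in the definition of $V_k(u')$. This gives a quadratic function of $u'$ that touches $V_k$ from above at $u$. Its gradient there is the first integral in (9). So the concave function $V_k-|\cdot|^2/(2t_k)$ has a continuous selection of supergradients. It is therefore $C^1$, and the first equality holds.

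Using instead the same density translated by $u'-u$, we get

$$V_k(u')-V_k(u)\le\int\big(V_{k+1}(v+u'-u)-V_{k+1}(v)\big)\rho_k(u,v)\,dv.$$

Both sides are differentiable and vanish at $u'=u$. Their gradients at $u$ thus agree. □

We now describe the paths. Let $\eta_m:=\eta(1-2^{-m-1})$. For a sequence $(u_k)$ with $u_0=z$, put $m_0:=0$ and

$$\xi_k:=\frac{u_{k+1}-u_k}{t_k},\qquad m_{k+1}:=\begin{cases}m_k+1&\text{if }|\xi_k|>\eta_{m_k},\\ m_k&\text{otherwise.}\end{cases}$$

The sequence is *admissible* if $\rho_{k,m_k}(u_k,u_{k+1})>0$ for all $k$. Every finite admissible sequence can be continued to an infinite one. Along a path we write $\sigma_k:=\sigma_{k,m_k}$, so that $\sigma_k/4\le\sigma_{k+1}\le\sigma_k$.

**Proposition 5.3.** *Every admissible path has the following properties.*

*(i) If $m\ge m_k$ and $\rho_{k+1,m}(u_{k+1},v)>0$, then $|(v-u_{k+1})/t_{k+1}-\xi_k|\le8\sigma_k$. In particular,*

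$$|\xi_{k+1}-\xi_k|\le8\sigma_k,\qquad|\nabla V_{k+1,m}(u_{k+1})+\xi_k|\le8\sigma_k.$$

*(ii) We have $m_1=0$, and $|\xi_k|\le\eta_{m_{k+1}}<\eta$ for all $k$.*

*(iii) The limit $U:=\lim u_k$ exists, and $|U-u_{k+1}-t_k\xi_k|\le16\kappa_kt_k$.*

*(iv) The point $U$ is $2\eta$-stationary for $G$, and $G(U)\le G(z)+\varepsilon$.*

*Proof.* (i) Let $\xi:=(v-u_{k+1})/t_{k+1}$. Adding two instances of (8) gives

$$Q_{k+2}(v)+\tfrac12t_k|\xi_k|^2+\tfrac12t_{k+1}|\xi|^2\le Q_k(u_k)+9\sigma_k^2t_k.$$

Applying (7) twice gives

$$Q_k(u_k)\le Q_{k+2}(v)+\frac{|t_k\xi_k+t_{k+1}\xi|^2}{2(t_k+t_{k+1})}.$$

Together these yield $t_k|\xi-\xi_k|^2/6\le9\sigma_k^2t_k$, so $|\xi-\xi_k|\le8\sigma_k$. The gradient estimate follows from (9).

(ii) By (8) and (6), $|\xi_0|^2\le2b/t_0+12\kappa_0^2\le\eta^2/4=\eta_0^2$. Suppose that $|\xi_{k-1}|\le\eta_{m_k}$. If $m_{k+1}=m_k$, there is nothing to prove. Otherwise,

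$$|\xi_k|\le\eta_{m_k}+8\sigma_{k-1}\le\eta_{m_k}+16\cdot2^{-m_k}\kappa_0\le\eta_{m_k+1}.$$

(iii) The limit exists by (ii). Since $\sum_{j>k}t_j=t_k$, the expression in question is at most $\sum_{j>k}8\sigma_k(j-k)t_j=16\sigma_kt_k$.

(iv) Sum (8) over all steps from $k$ on. We have $Q_n(u_n)\to G(U)$, because $G$ is continuous and bounded below. By convexity of $|\cdot|^2$,

$$G(U)+\frac{|U-u_k|^2}{4t_k}\le Q_k(u_k)+12\kappa_k^2t_k.$$

For $k=0$ this gives $G(U)\le G(z)+\varepsilon$. For general $k$, insert $v=U+h$ in the definition of $Q_k(u_k)$ and use $|U-u_k|\le2\eta t_k$. We obtain

$$G(U)\le G(U+h)+\eta|h|+\frac{|h|^2}{4t_k}+12\kappa_k^2t_k.$$

For $|h|=\kappa_kt_k$, the last three terms sum to at most $(\eta+13\kappa_k)|h|\le2\eta|h|$. □

From now on the path is random. Given its past, $u_{k+1}$ has the density $\rho_{k,m_k}(u_k,\cdot)$. The next proposition is the only place in this section where (1) is needed.

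**Proposition 5.4.** *If $\sum_k\kappa_k^2\le10^{-6}\eta^2$, then $\mathbb E\,4^{m_k}\le9$ for all $k$.*

*Proof.* Fix $m\ge1$. Let $s$ and $s'$ be the first times at which $m_k$ equals $m$ and $m+1$, respectively. Then $s\ge2$. On the event $s<\infty$, put $p_k:=\nabla V_{k,m}(u_k)$ for $s\le k\le s'$.

Proposition 5.3(i) gives $|p_k+\xi_{k-1}|\le8\sigma_{k-1}$. Hence

$$|p_{k+1}-p_k|\le8\sigma_k+16\sigma_{k-1}\le72\cdot2^{-m}\kappa_k\qquad(s\le k<s'). \tag{11}$$

By Proposition 5.3(ii),

$$|p_s|\le|\xi_{s-2}|+8\sigma_{s-2}+8\sigma_{s-1}\le\eta_{m-1}+48\cdot2^{-m}\kappa_0.$$

If $s'<\infty$, then $|\xi_{s'-1}|>\eta_m$, and so $|p_{s'}|\ge\eta_m-8\cdot2^{-m}\kappa_0$. Put $\zeta:=\eta_m-2^{-m}\eta/8$. Since $\eta_m-\eta_{m-1}=2^{-m}\eta/2$, we conclude from (6) that

$$|p_s|\le\zeta-2^{-m}\eta/4,\qquad\text{and}\qquad |p_{s'}|\ge\zeta\ \text{ if } s'<\infty. \tag{12}$$

By (9), the process $(p_k)$, started at $s$ and stopped at $s'$, is a martingale. Its increments are orthogonal. Thus (11), (12) and Chebyshev's inequality give

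$$\Pr(s'<\infty\mid s<\infty)\le\frac{16\cdot72^2}{\eta^2}\sum_k\kappa_k^2\le\frac18. \tag{13}$$

The value $m$ is therefore reached with probability at most $8^{1-m}$. It follows that $\mathbb E\,4^{m_k}\le1+\sum_{m\ge1}4^m8^{1-m}=9$. □

**Theorem 5.5.** *Let $d\ge1$ and let the modulus $\omega$ satisfy* (1). *There are random points $U_G$, $G\in\mathcal G$, on one probability space and a constant $L$ with the following properties.*

*(i) Almost surely, $U_G$ is $2\eta$-stationary for $G$ and $G(U_G)\le G(z)+\varepsilon$.*

*(ii) If $\|G-G'\|\le\delta$, then $\Pr(|U_G-U_{G'}|>r)\le L\omega(\delta)/r$ for all $r>0$.*

*Proof.* By (1), we can choose $c_1$ so small that Proposition 5.4 applies.

All densities that can occur at step $k$ have a common bound, since $m_k\le k$. They are supported in the ball of radius $2\eta t_0$ about $z$. So the regions under their graphs lie in one bounded box. For each $k$, independently, take an independent sequence of uniformly distributed points in this box. Let $u_{k+1}$ be the $\mathbb R^d$-component of the first point that lies strictly below the graph of the required density.

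This realizes the paths of all $G\in\mathcal G$ simultaneously. Two densities $\rho,\rho'$ give the same output unless the first point in the union of the two regions lies in their symmetric difference. That event has probability at most $\int|\rho-\rho'|$. Let $U_G$ be the limit of the path. Then (i) is Proposition 5.3(iv).

Suppose that the paths of $G$ and $G'$ agree up to $u_k$. Then their counters $m_k$ agree too. Each of the next densities is supported in a ball of radius $8\sigma_{k-1}t_k\le32\sigma_kt_k$ if $k\ge1$, and of radius $\eta t_0$ if $k=0$. By Lemma 5.1 and Proposition 5.2(iii),

$$\int|\rho-\rho'|\le\frac{c_2\,\delta}{\tau_{k,m_k}}=\frac{c_2\,\delta\,4^{m_k}}{\tau_{k,0}}, \tag{14}$$

where $c_2:=4(\eta/\kappa_0)^d$. By Proposition 5.4, the paths fail to agree up to $u_{k+1}$ with probability at most

$$\sum_{j\le k}\frac{9c_2\delta}{\tau_{j,0}}\le\frac{18c_2\delta}{\tau_{k,0}}.$$

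If they do agree, Proposition 5.3(iii) gives $|U_G-U_{G'}|\le32r_k$, where $r_k:=\kappa_kt_k$.

Every modulus satisfies $\min\{1,\delta/\tau\}\le\omega(\delta)/\omega(\tau)$. By (6) we have $\tau_{k,0}\le2^{-k}$, and hence

$$\omega(\tau_{k,0})\ge\tau_{k,0}/\lambda(2^{-k})=c_1r_k.$$

Consequently,

$$\Pr\big(|U_G-U_{G'}|>32r_k\big)\le\frac{18c_2}{c_1}\,\frac{\omega(\delta)}{r_k}.$$

This proves (ii), since $r_k\to0$, $r_{k+1}\ge r_k/4$ and $|U_G-U_{G'}|\le4\eta t_0$. □

## 6 Corrugations

We turn to the necessity of (1). A method that converges too fast cannot react to small perturbations. We use this to increase the gradient at its limit point step by step.

**Lemma 6.1.** *Let $1\le\nu\le d$. There is $g_0\in C_c^\infty(\mathbb R^\nu)$ with the following property. Let a method have rate $\omega$ with constant $L$. Consider finite sequences $(g_1,\delta_1),\dots,(g_J,\delta_J)$, $J\ge0$, in which the $g_j$ are smooth, the $\delta_j$ are powers of two, and*

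$$\tfrac1{20}\ge\delta_1>\dots>\delta_J,\qquad\|g_j-g_{j-1}\|\le\delta_j/2.$$

*To each such sequence one can assign a random point $U_J\in\mathbb R^\nu$ such that*

$$|\nabla g_J(U_J)|\le\gamma_1\quad\text{almost surely}, \tag{15}$$

$$\Pr\big(|U_J-U_{j-1}|\le2L\omega(\delta_j)\big)\ge\tfrac13\qquad(1\le j\le J). \tag{16}$$

*Here $U_{j-1}$ is the point assigned to the first $j-1$ terms. If the method is deterministic, so are these points.*

*Proof.* Let $A\subseteq\mathbb R^\nu\subseteq\mathbb R^d$ be the closed ball about $0$ in $\mathbb R^\nu$ of radius $\min\{1/2,1/(10\gamma_1)\}$. Choose $g_0$ supported in $A$ with $-1/4=g_0(0)\le g_0\le0$. For a smooth function $g$ with $\|g-g_0\|\le1/20$, let $P(g)\in\mathcal P$ be the upper image of $f(u):=(u,g(u))$ on $A$. Clearly $D(P(g),P(g'))\le\|g-g'\|$.

If $u$ is a boundary point of $A$ in $\mathbb R^\nu$, then $g(u)-g(0)\ge3/20>\gamma(u)$. If $u$ is an interior point and $|\nabla g(u)|>\gamma_1$, then $g(u)-g(u+h)>\gamma(-h)$ for a small step $h$ against the gradient. In both cases $f(u)$ is not even weakly minimal in $f[A]$. Hence all points of $\operatorname{Min}P(g)$ have the form $f(u)$ with $|\nabla g(u)|\le\gamma_1$.

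We have $\|g_J-g_{j-1}\|\le\delta_j$. Let $i(n)$ be the number of indices $j\le J$ with $\delta_j>2^{-n}$. Then $P_n:=P(g_{i(n)})$ is a data sequence for $P(g_J)$. Fix a corresponding vector $Z$ from Definition 4.2, and let $U_J$ be its $\mathbb R^\nu$-component. This gives (15).

The data sequences for $g_J$ and $g_{j-1}$ agree up to the index $n$ with $2^{-n}=\delta_j$. They therefore have the same $Z_n$, and two applications of (5) give (16). □

In the rest of this section $\nu=2$. We use coordinates $(x,y)$ and put

$$H[g]:=g_y+\tfrac12g_x^2.$$

Then

$$H[g+h]-H[g]=(h_y+g_xh_x)+\tfrac12h_x^2.$$

We make the bracket small by letting $h$ vary slowly in the direction $(g_x,1)$. What remains is a square.

Let $\theta:=1/100$. Fix a smooth function $\psi(X,S)$, supported in $[\theta/2,1-\theta/2]^2$, with $|\psi|\le1$ and $\psi_X=1$ on $[\theta,1-\theta]^2$. Let $B\ge1$ bound its partial derivatives of first and second order. Put $M:=100B$ and $\mu:=1/(4M^2)$.

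**Proposition 6.2.** *Let $0<a\le1$ and $r>0$. Let $g\in C^\infty(\mathbb R^2)$ satisfy*

$$\|g_{xx}\|\le\mu\,a/r,\qquad\|\partial_xH[g]\|\le\mu\,a^2/r, \tag{17}$$

*and let $U$ be a random point with $|g_x(U)|\le\gamma_1$ almost surely. Then there is $h\in C^\infty(\mathbb R^2)$ such that, with $E:=H[g+h]-H[g]$, the following statements hold.*

*(i) $\|h\|\le ar$, $\ \|h_{xx}\|\le Ba/r$ and $\|E_x\|\le4B^2a^2/r$.*

*(ii) $E\ge-a^2/50$ everywhere.*

*(iii) With probability at least $9/10$, we have $E\ge a^2/2-a^2/50$ on the closed disc of radius $\theta r/(\gamma_1+2)$ about $U$.*

*Proof.* Put $v:=g_x$ and $\ell:=Mr/a\ge r$. Then $\ell\|v_x\|\le\mu M\le\theta/4$. For a base point $o=(x_0,y_0)$, define

$$X_o:=\frac{x-x_0-v(o)(y-y_0)}{r},\qquad S_o:=\frac{y-y_0}{\ell}.$$

The *cell* of $o$ is the parallelogram on which $(X_o,S_o)\in[0,1]^2$. Its *core* is the part on which $(X_o,S_o)\in[2\theta,1-2\theta]^2$.

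The function $\varphi(s):=v(x_0+v(o)s,\,y_0+s)-v(o)$ satisfies $\varphi(0)=0$ and $\varphi'=\partial_xH[g]-\varphi v_x$. On $[0,\ell]$ we thus have

$$\max|\varphi|\le\mu Ma+\tfrac\theta4\max|\varphi|,$$

and so $\max|\varphi|\le a/(2M)$. Moving in the $x$-direction by at most $r$ changes $v$ by at most $\mu a$. Hence

$$|v-v(o)|\le a/M\quad\text{on the cell of } o. \tag{18}$$

Let $o$ run through a translate of the lattice $r\mathbb Z\times\ell\mathbb Z$, to be chosen below, and put

$$h:=\sum_o ar\,\psi(X_o,S_o).$$

Terms from different rows have disjoint supports. For $0\le s\le\ell$, the map $x_0\mapsto x_0+v(x_0,y_0)s$ has derivative in $[1-\theta/4,1+\theta/4]$. Within a row, the functions $X_o$ therefore differ pairwise by at least $1-\theta/4$. So all supports are disjoint and form a locally finite family, and $h$ is smooth.

On the support of the term with index $o$, we have

$$E=\frac{a^2}{M}\psi_S+a\,(v-v(o))\,\psi_X+\frac{a^2}{2}\psi_X^2. \tag{19}$$

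Outside the supports, $E=0$. By (18), the first two terms of (19) have total size at most $2Ba^2/M=a^2/50$. This proves (ii). Further,

$$E_x=\frac{a^2}{Mr}\psi_{SX}+av_x\psi_X+\frac ar(v-v(o))\psi_{XX}+\frac{a^2}r\psi_X\psi_{XX},$$

and each term is bounded by $B^2a^2/r$. The other two bounds in (i) are immediate.

Now choose the translate of the lattice uniformly at random, and fix a point of the plane. With probability $1-4\theta$, some row has $S_o\in[2\theta,1-2\theta]$ at this point. Given this row, the numbers $x_0$ for which $X_o\in[2\theta,1-2\theta]$ form an interval of length at least

$$\frac{(1-4\theta)r}{1+\theta/4}\ge(1-5\theta)r.$$

The point thus lies in a core with probability at least $1-9\theta$. By Fubini's theorem, there is a fixed translate for which $U$ lies in a core with probability at least $9/10$.

If $U$ lies in the core of $o$, then $|v(o)|\le\gamma_1+1$ by (18). On the disc in (iii) we then have $(X_o,S_o)\in[\theta,1-\theta]^2$, and so $\psi_X=1$. Now (19) gives (iii). □

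**Theorem 6.3.** *If $q\ge3$ and some method has rate $\omega$, then* (1) *holds.*

*Proof.* Suppose that (1) fails. We use Lemma 6.1 with $\nu=2$. Let $N\ge128B^2/\mu$ be a power of two, and put

$$r_k:=\Lambda\,\omega(N^{-k}),\qquad a_k:=\frac{N^{-k}}{2r_k}=\frac{\lambda(N^{-k})}{2\Lambda}\qquad(k\ge0).$$

Here $\Lambda\ge2L(\gamma_1+2)/\theta$ is so large that $a_k\le1$ for all $k$. Then $\sum a_k^2=\infty$.

Call $k$ a *record* if $2^ka_k\ge2^ia_i$ for all $i<k$. If $k$ is the last record not exceeding $l$, then $a_l\le2^{k-l}a_k$. Hence the sum of $a_k^2$ over the records diverges. For a record $k$ and $i<k$, we have

$$\frac{a_i}{r_i}\le\Big(\frac4N\Big)^{k-i}\frac{a_k}{r_k},\qquad\frac{a_i^2}{r_i}\le\Big(\frac8N\Big)^{k-i}\frac{a_k^2}{r_k}. \tag{20}$$

In particular, $a_k^2/r_k\to\infty$ along the records. After discarding finitely many of them, the remaining records $k_1<k_2<\dots$ satisfy $N^{-k}\le1/20$ and

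$$\max\big\{\|\partial_x^2g_0\|,\ \|\partial_xH[g_0]\|\big\}\le\frac\mu2\,\frac{a_k^2}{r_k}. \tag{21}$$

Put $\delta_j:=N^{-k_j}$. Suppose that $g_{j-1}$ has been constructed, and let $U_{j-1}$ be the point from Lemma 6.1. Apply Proposition 6.2 to $g_{j-1}$ and $U_{j-1}$, with $a=a_{k_j}$ and $r=r_{k_j}$. Its hypothesis (17) follows from (21), from part (i) of the proposition at the earlier steps, and from (20), because

$$4B^2\sum_{i\ge1}(8/N)^i\le\mu/2.$$

Set $g_j:=g_{j-1}+h$, and denote the corresponding function $E$ by $E_j$. We have $\|h\|\le\delta_j/2$, as Lemma 6.1 requires.

Fix $J$ and let $j\le J$. By (16), Proposition 6.2(iii) and the choice of $\Lambda$, we have $E_j(U_J)\ge(\frac12-\frac1{50})a_{k_j}^2$ with probability at least $\frac13-\frac1{10}$. Together with Proposition 6.2(ii), this gives

$$\mathbb E\,E_j(U_J)\ge\Big(\frac12\cdot\frac7{30}-\frac1{50}\Big)a_{k_j}^2\ge\frac{a_{k_j}^2}{12}.$$

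Summing over $j$ and using (15), we obtain

$$\gamma_1+\tfrac12\gamma_1^2\ \ge\ \mathbb E\,H[g_J](U_J)\ \ge\ -\|H[g_0]\|+\frac1{12}\sum_{j\le J}a_{k_j}^2.$$

This is impossible for large $J$. □

## 7 A vectorial stability theorem

The preceding two sections combine to give the main result.

**Theorem 7.1.** *Let $q\ge3$, let $C\subseteq\mathbb R^q$ be a closed convex pointed cone with nonempty interior, and let $\omega$ be a modulus. For the class of problems* (2), *the following statements are equivalent.*

*(i) The modulus $\omega$ satisfies the square Dini condition* (1).

*(ii) There is an $\omega$-stable mild solution.*

*(iii) There is an $\omega$-stable selection.*

*(iv) There is a method with rate $\omega$.*

*In this case the mild solution can be chosen so that, for all $P\in\mathcal P$ and $n\ge1$, almost surely*

$$D\big(P,\{Y_P^1,\dots,Y_P^n\}+C\big)\le c\,n^{-1/(q-1)}, \tag{22}$$

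*where $c$ depends only on $C$ and $e$.*

*Proof.* Assume (i). For $\varepsilon=1,\frac12,\frac14,\dots$, take an $\varepsilon$-net in the unit ball of $\mathbb R^d$ with at most $(3/\varepsilon)^d$ points. For each point $z$ of this net, apply Theorem 5.5 with $b=2+2\gamma_1$ and $\eta=\varepsilon\gamma_0/4$. We work on the product of the resulting probability spaces.

By (4), the function $G=G_{P,z,\varepsilon}$ belongs to $\mathcal G$ for every $P$. Put

$$Y_P:=(U_G,\,g_P(U_G)).$$

This point is almost surely minimal by Proposition 3.1. If $\delta=D(P,P')$, the corresponding functions satisfy $\|G-G'\|=\delta$, and

$$|Y_P-Y_{P'}|\le(1+\gamma_1)|U_G-U_{G'}|+\delta.$$

Since $\delta\le\lambda(2+2\gamma_1)\,\omega(\delta)$, Theorem 5.5(ii) gives (3).

Enumerate these selections in order of decreasing $\varepsilon$. The number of those with parameter at least $\varepsilon$ is $O(\varepsilon^{-d})$. Proposition 3.2 and the boundedness of $D$ now give (22), and hence (ii).

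Clearly (ii) implies (iii). Proposition 4.3 and Theorem 6.3 give the remaining implications. □

**Corollary 7.2.** *For $q\ge3$ and $\beta\ge0$, a stable mild solution with modulus $\delta\log^\beta(1/\delta)$ exists if and only if $\beta>1/2$.*

*Proof.* Condition (1) becomes $\int^\infty t^{-2\beta}\,dt<\infty$. □

One can also describe the whole set of minimal values by a single distribution, with a single constant.

**Corollary 7.3.** *Let $q\ge3$ and let $\omega$ satisfy* (1). *There is an $\omega$-stable selection such that, for every $P\in\mathcal P$, the law of $Y_P$ has support $\operatorname{cl}\operatorname{Min}P$.*

*Proof.* Let $(Y^j)$ be an $\omega$-stable mild solution with constants $L_j$. Choose an independent random index $J$ with $\Pr(J=j)$ proportional to $2^{-j}/(1+L_j)$. Then $Y^J$ satisfies (3).

By Theorem 2.2, the points $Y^j_P$ are almost surely dense in $\operatorname{Min}P$. Every open set that meets $\operatorname{Min}P$ therefore contains $Y_P^J$ with positive probability. □

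**Remark 7.4.** The proof of Theorem 6.3 involves only smooth objectives on a two-dimensional disc. Of the limit $Z$, it uses only that it is weakly minimal in $f[A]$. Passing to weakly efficient solutions therefore does not improve the rate. In contrast, the point $(0,g_P(0))$ of the infimal set depends on $P$ in a Lipschitz manner, but it need not be the value of any feasible point.

## 8 Two objectives and deterministic methods

Proposition 6.2 needs two variables. With one variable, the slope can be pushed back towards zero, which gives a much smaller modulus.

**Theorem 8.1.** *Let $q=2$ and $\omega(\delta)=\delta\log\log(1/\delta)$. For the class of problems* (2), *there is an $\omega$-stable mild solution satisfying* (22), *and hence a method with rate $\omega$.*

*Proof.* By the proof of Theorem 7.1, it suffices to establish the conclusion of Theorem 5.5 for $d=1$ and this modulus. We have $\lambda(2^{-k})=O(1/\log(k+2))$. So we can choose $c_1$ such that (6) holds and

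$$e^{144}\sum_k\exp\big(-\eta/(2\kappa_k)\big)\le\tfrac1{10}. \tag{23}$$

We change the transition densities whenever $m_k=m\ge1$. Let $\rho:=\rho_{k,m}(u_k,\cdot)$ and $p(v):=\nabla V_{k+1,m}(v)$. We draw $u_{k+1}$ from the density proportional to $\rho w$, where

$$w(v):=\exp\big((|\xi_{k-1}|-|p(v)|)/\sigma_k\big).$$

Where $\rho(v)>0$, Proposition 5.3(i) gives $|p(v)+\xi_{k-1}|\le8\sigma_k+8\sigma_{k-1}\le40\sigma_k$. Thus $e^{-40}\le w\le e^{40}$ there. The admissible paths are unchanged, so Proposition 5.3, (11) and (12) remain valid. It remains to recover the bound $1/8$ in (13), and (14) with a larger constant.

We use the notation of Proposition 5.4. Let $s\le k<s'$, and let $\mathbb E_k$ denote expectation given $u_0,\dots,u_k$. By Jensen's inequality,

$$\mathbb E_k\,e^{|p_{k+1}|/\sigma_k}=\Big(\int\rho\,e^{-|p|/\sigma_k}\Big)^{-1}\le\exp\Big(\frac1{\sigma_k}\int\rho|p|\Big).$$

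If $|p_k|>72\sigma_k$, then $p$ has constant sign on $\{\rho>0\}$ by (11), and (9) gives $\int\rho|p|=|p_k|$. Otherwise $\int\rho|p|\le144\sigma_k$. Put

$$W_k:=\min\big\{1,\ \exp\big((|p_k|-\zeta)/\sigma_{k,m}\big)\big\}.$$

Since $\sigma_{k+1,m}\le\sigma_{k,m}\le\kappa_k$ and $\zeta\ge\eta/2$, we obtain

$$\mathbb E_kW_{k+1}\le W_k+e^{144}\exp\big(-\eta/(2\kappa_k)\big).$$

By (12) and (6), $W_s\le e^{-250}$, and $W_{s'}=1$ if $s'<\infty$. Hence (23) gives $\Pr(s'<\infty\mid s<\infty)\le1/8$.

Next, let $\|G-G'\|\le\delta$, and suppose that the two paths agree up to $u_k$. Primes now refer to $G'$. Let $v$ be a point at which both $\rho$ and $\rho'$ are positive. By Proposition 5.3(i), the densities $\rho_{k+1,m}(v,\cdot)$ and $\rho'_{k+1,m}(v,\cdot)$ are supported in the same interval of radius $8\sigma_kt_{k+1}$. By Lemma 5.1, their $L^1$-distance is at most $64\delta/\tau_{k+1,m}\le512\delta/\tau_{k,m}$. The first equality in (9) gives

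$$|p(v)-p'(v)|\le4096\,\sigma_k\delta/\tau_{k,m}.$$

So $|w(v)-w'(v)|=O(\delta/\tau_{k,m})$. Where one of the two densities vanishes, $|\rho w-\rho'w'|\le e^{40}|\rho-\rho'|$. With (14) for $\rho$ and $\rho'$, it follows that

$$\int|\rho w-\rho'w'|=O(\delta/\tau_{k,m}).$$

The normalizing constants are at least $e^{-40}$, so (14) holds for the new densities with a larger constant. The proof of Theorem 5.5 now applies. □

Finally, we determine what can be achieved without randomization. The sufficiency part is a plain iteration of Ekeland's principle [7].

**Theorem 8.2.** *Let $q\ge2$ and let $\omega$ be a modulus. For the class of problems* (2), *a deterministic method with rate $\omega$ exists if and only if*

$$\int_0^1\frac{d\delta}{\omega(\delta)}<\infty.$$

*Proof.* The condition means that $\sum_n\lambda(2^{-n})<\infty$. Suppose that it holds, and put

$$\kappa_n:=c\max_{j\le n}\,(3/4)^{n-j}\lambda(2^{-j}),\qquad s_n:=\kappa_0+\dots+\kappa_n,$$

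where $c>0$ is so small that $s_n\le\gamma_0/2$ for all $n$. Given a data sequence, let $u_{-1}:=0$ and let $u_n$ minimize $g_{P_n}+s_n|\cdot-u_{n-1}|$. By the triangle inequality,

$$g_{P_n}(v)\ge g_{P_n}(u_n)-s_n|v-u_n|\qquad\text{for all } v. \tag{24}$$

Take $v=u_{n+1}$ and compare with the minimality of $u_{n+1}$. This gives

$$\kappa_{n+1}|u_{n+1}-u_n|\le2D(P_n,P_{n+1})\le3\cdot2^{-n}.$$

Since $\kappa_{n+1}\ge\frac34\kappa_n$, the limit $u$ exists and satisfies

$$|u-u_n|\le12\cdot2^{-n}/\kappa_n\le12\,\omega(2^{-n})/c.$$

Passing to the limit in (24) and applying Proposition 3.1 with $\varepsilon=1$, we get $(u,g_P(u))\in\operatorname{Min}P$. Hence $Z_n:=(u_n,g_{P_n}(u_n))$ has rate $\omega$.

Conversely, let a deterministic method have rate $\omega$. We use Lemma 6.1 with $\nu=1$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$. Put $\delta_j:=2^{-j-5}$, $r_j:=2L\omega(\delta_j)$ and

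$$g_j(x):=g_{j-1}(x)+\frac{\delta_j}{4}\,\chi\Big(\frac{x-U_{j-1}}{r_j}\Big).$$

By (16), $|U_J-U_{j-1}|\le r_j$ for all $j\le J$. So (15) gives

$$\gamma_1\ge g_J'(U_J)\ge-\|g_0'\|+\frac1{8L}\sum_{j\le J}\lambda(\delta_j)$$

for every $J$, and the series converges. □

## 9 Final Remarks

Mild solutions were introduced in [9] as a relaxation that accommodates properly efficient solutions. The results above show that this relaxation also admits a quantitative stability theory without convexity or growth assumptions. For bounded problems with at least three objectives, attaining the infimum costs a factor just above $\sqrt{\log(1/\delta)}$, compared with the stability of the infimum itself. The threshold is the same for one minimal value as for a dense sequence of them.

All estimates concern the objective space. In the decision space, already a scalar problem with two nearly equal minima rules out a uniform modulus. Our constants depend on the index $j$ in Definition 4.1 and grow exponentially with $q$, and we make no claim about computational efficiency. The optimal randomized modulus for $q=2$ is not determined here. In particular, we do not know whether $\omega(\delta)=\delta$ is attainable in that case.
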